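\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Lower bounds for linear optimality systems]{Lower bounds for linear optimality systems for a nonsmooth semilinear elliptic optimal control problem without constraint qualification}
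\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 49K20; Secondary: 49J52, 49K40, 90C60}
\keywords{Bouligand generalized differential, B-stationarity, Strong stationarity, Constraint qualification, Nonsmooth semilinear elliptic equation, Extended formulation}

\begin{abstract}
We consider the optimal control of a planar semilinear elliptic equation whose nonlinearity has one kink, under unilateral control constraints. Given a constraint qualification, B-stationarity is known to be equivalent to a system of linear equations and sign conditions on $L^2$ multipliers. We show that without the qualification there may be no well-conditioned system of this kind, however many adjoint states it uses. We construct one problem and one control, with only the distributed target varying, for which the following holds for all small $\epsilon$. Suppose that such a system is necessary for optimality for targets of norm at most $1/\epsilon$, with multipliers of norm at most $\Lambda$. Then one of these targets satisfies it up to a sign violation of $\Lambda\exp(-\epsilon^{-1/100})$ and yet admits a feasible descent direction of slope $\epsilon$. For the same problem, the two Bouligand-derivative conditions of Nhu and Son do not imply B-stationarity, and more than $\exp(\epsilon^{-1/100})$ conditions of their type are needed to exclude slope $\epsilon$ for these targets. General upper bounds have the same form with a larger exponent.
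\end{abstract}

\maketitle

\section{Introduction}

In the optimal control of nonsmooth partial differential equations (PDEs), the basic first-order condition is B-stationarity: the reduced objective has no feasible descent direction. Since this condition quantifies over all directions, much work has gone into replacing it by an equivalent system of adjoint equations and sign conditions. In the absence of control constraints, strong stationarity is such a system; see \cite{MignotPuel} for the obstacle problem and \cite{MeyerSusu,CCMW} for semilinear equations.

With pointwise control constraints, strong stationarity can fail at a minimizer, as was shown for the obstacle problem in \cite{Wachsmuth}. For semilinear equations it is derived in \cite{Betz2023,Betz2024,NhuSon} under a \emph{constraint qualification}, which requires the control constraint to be inactive where the state sits at a kink. For a nonsmooth bilevel problem, \cite{CDJ} shows that a particular multiplier representation can fail when an observability condition is dropped. Counterexamples of this sort refute one system at a time. They leave open whether a different or larger system would do.

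The work of Nhu and Son \cite{NhuSon} makes this question concrete. They obtain necessary conditions with no constraint qualification by using \emph{two} adjoint states, attached to a left and a right Bouligand generalized derivative of the control-to-state operator. Under the qualification the pair yields strong stationarity and is equivalent to B-stationarity. One may hope that the equivalence survives in general, perhaps after adding more derivatives and adjoint states. In the same direction, Harder and Wachsmuth \cite{HarderWachsmuth} treat complementarity constraints in Lebesgue spaces with one linear system for each measurable subset of the biactive set.

In this paper we prove that such an extension is impossible at any moderate cost. We construct a single problem in the class of \cite{NhuSon} for which no finite family of their conditions implies B-stationarity (Theorem~\ref{thm:exact}). More generally, \emph{every} necessary system made of linear equations and sign conditions in an $L^2$ space either needs enormous multipliers or is satisfied almost exactly in the presence of descent directions (Theorem~\ref{thm:main}). A system equivalent to B-stationarity always exists, and one can be chosen with a logarithmic error bound. But the Lipschitz error bound available under the constraint qualification cannot be replaced even by a H\"older one.

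Two lines of finite-dimensional work are related. Testing stationarity of piecewise affine functions is co-NP-hard; see \cite{TianSo} and its references. Unconditional lower bounds on the size of linear descriptions originate with Yannakakis \cite{Yannakakis}, and exponential ones for the cut polytope and the cut cone are due to \cite{FMPTW,BFPS}. From these papers we take the link between cuts and set disjointness, as well as the version in \cite{BFPS} of Razborov's corruption lemma \cite{Razborov}. Their bounds count inequalities, whereas a pointwise sign condition already comprises infinitely many. We know of no earlier lower bound that covers all linear optimality systems of a PDE-constrained problem.

Our proof has two steps. The main one encodes the cut cones of all large dimensions, with polynomial losses, in one planar control problem with constant coefficients. The active set is perforated along a square lattice, and the target penalizes the state at the centers of the lattice cells. This forces the elliptic equation to imitate a discrete wave equation, which carries $n$ numbers along rows and columns without decay. The kink then evaluates all their pairwise distances. The second step turns the corruption lemma into an $L^2$ inequality, which can be integrated over an arbitrary space of multipliers.

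Section~\ref{sec:setting} states the problem and the results. The encoding is carried out in Section~\ref{sec:encoding}, and the proofs are completed in Section~\ref{sec:proofs}. After the conclusions, an appendix supplies a quadrature identity on the square lattice.

\section{The problem, assumptions, notation, and main results}\label{sec:setting}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain with boundary $\Gamma$, and put $U:=L^2(\Omega)\times L^2(\Gamma)$. The problem studied in \cite{NhuSon} is
\begin{equation}\label{eq:P}\tag{P}
\left\{
\begin{aligned}
&\min_{(u,v)\in U}\ J(u,v):=\tfrac12\norm{y-y_\Omega}^2+\tfrac\alpha2\norm{y-y_\Gamma}_\Gamma^2+\tfrac{\kappa_\Omega}2\norm{u}^2+\tfrac{\kappa_\Gamma}2\norm{v}_\Gamma^2,\\
&-\Delta y+d(y)=u\ \text{ in }\Omega,\qquad \partial_\nu y+by=v\ \text{ on }\Gamma,\\
&u\le u_b\ \text{ a.e. in }\Omega,\qquad v\le v_b\ \text{ a.e. on }\Gamma,
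\end{aligned}
\right.
\end{equation}
under the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item $\alpha\ge0$, $\kappa_\Omega,\kappa_\Gamma>0$, and $y_\Omega,y_\Gamma$ are square integrable. Each of $u_b,v_b$ is square integrable or identically $\infty$.
\item $b\in L^\infty(\Gamma)$ has a positive essential infimum.
\item $d=d_1$ on $(-\infty,\bar t\,]$ and $d=d_2$ on $[\bar t,\infty)$, with $d_1,d_2\in C^1(\R)$ nondecreasing.
\end{enumerate}

\noindent\emph{Notation.} Unmarked norms and scalar products are those of the relevant $L^2$ space, and the subscript $\Gamma$ refers to $L^2(\Gamma)$. We write $g^\pm:=\max\{\pm g,0\}$, and $D(x,r)$ is an open disc. The letter $C$ denotes positive constants that may change from line to line.

\medskip
We fix an admissible control $\bar w=(\bar u,\bar v)$ with state $\bar y$, and all data except the \emph{target} $y_\Omega$. Let $M:=\{x\in\Omega\mid\bar y(x)=\bar t\}$. Set $\bar a_\pm:=d'(\bar y)$ outside $M$, and $\bar a_-:=d_1'(\bar t)$, $\bar a_+:=d_2'(\bar t)$ on $M$. By \cite[Prop.~3.1]{NhuSon}, the control-to-state operator $S:U\to H^1(\Omega)\cap C(\overline\Omega)$ is Lipschitz and directionally differentiable. For $w=(f,h)\in U$, the derivative $\delta_w:=S'(\bar w;w)$ is the unique solution of
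\begin{equation}\label{eq:lin}
-\Delta\delta+\bar a_+\delta^+-\bar a_-\delta^-=f\ \text{ in }\Omega,\qquad \partial_\nu\delta+b\delta=h\ \text{ on }\Gamma.
\end{equation}
With $\ell(z):=(\bar y-y_\Omega,z)+\alpha(\bar y-y_\Gamma,z)_\Gamma$, we have
\begin{equation}\label{eq:Jprime}
J'(\bar w;w)=\ell(\delta_w)+\kappa_\Omega(\bar u,f)+\kappa_\Gamma(\bar v,h)_\Gamma .
\end{equation}
The closure of the cone of feasible directions at $\bar w$ is
\[
T:=\{(f,h)\in U\mid f\le0\text{ on }\{\bar u=u_b\},\ h\le0\text{ on }\{\bar v=v_b\}\}.
\]
Its polar $T^\circ$ consists of the nonnegative pairs that vanish outside the two active sets. The \emph{descent slope} is
\[
\sigma(y_\Omega):=\sup\{-J'(\bar w;w)\mid w\in T,\ \norm w\le1\}\ge0,
\]
and $\bar w$ is B-stationary exactly when $\sigma(y_\Omega)=0$. The constraint qualification of \cite{Betz2023,NhuSon} reads
\begin{equation}\label{eq:CQ}
\meas\big(M\cap\overline{\{\bar u=u_b\}}\big)=0.
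\end{equation}

For a measurable $A\subset M$, let $a_A:=\bar a_+$ on $A$ and $a_A:=\bar a_-$ elsewhere, and let $\eta_A:=\1_A-\1_{M\setminus A}$. We say that $(\mathrm{OC}_A)$ holds if there are $p\in H^1(\Omega)$, $0\le\mu\in L^2(M)$, and $(\zeta_\Omega,\zeta_\Gamma)\in T^\circ$ with
\begin{equation}\label{eq:OC}
\left\{
\begin{aligned}
-\Delta p+a_Ap&=\bar y-y_\Omega-\eta_A\mu, & p+\kappa_\Omega\bar u+\zeta_\Omega&=0 &&\text{in }\Omega,\\
\partial_\nu p+bp&=\alpha(\bar y-y_\Gamma), & p+\kappa_\Gamma\bar v+\zeta_\Gamma&=0&&\text{on }\Gamma.
\end{aligned}
\right.
\end{equation}
Each $(\mathrm{OC}_A)$ is necessary for local optimality; see Lemma~\ref{lem:mult}. When $d_1'(\bar t)\ne d_2'(\bar t)$, the left and right conditions of \cite[Thm.~2.2]{NhuSon} are $(\mathrm{OC}_\emptyset)$ and $(\mathrm{OC}_M)$, up to a rescaling of $\mu$. Strong stationarity amounts to these two conditions with a common $p$. C-stationarity is \eqref{eq:OC} with $\mu=0$ and with $a_A$ replaced by some function between $\bar a_-$ and $\bar a_+$.

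\begin{definition}\label{def:system}
A \emph{linear optimality system} at $\bar w$ consists of a measure space $X$ and an affine subspace $\V\subset L^2(\Omega)\times L^2(X)$. A target $y_\Omega$ \emph{satisfies} the system, with \emph{multiplier} $\lambda$, if $(y_\Omega,\lambda)\in\V$ and $\lambda\ge0$. For any $(y_\Omega,\lambda)\in\V$, we call $\norm{\lambda^-}$ the \emph{sign violation}.
\end{definition}

Here $\lambda$ collects everything that carries a sign condition, and $\V$ records all the equations once the other unknowns are eliminated. For $(\mathrm{OC}_A)$, take $\lambda=(\mu,\zeta_\Omega,\zeta_\Gamma)$ on the disjoint union of $M$ and the two active sets. Strong stationarity fits in the same way, and so does any finite set of coupled linear PDEs and pointwise linear inequalities with square integrable slacks. The equations need not be local, and $\V$ need not be closed. It may depend in any way on $\bar w$ and on the fixed data.

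\medskip
The lower bounds hold on every $\Omega$ as above, for the data
\begin{equation}\label{eq:data}
\begin{gathered}
d(t)=\min\{t,3t+2\},\qquad \alpha=\kappa_\Omega=\kappa_\Gamma=b=1,\qquad y_\Gamma=-2,\qquad v_b=0,\\
\bar w=(-1,-1),\qquad u_b\in C^\infty(\overline\Omega),\qquad u_b\ge-1,\qquad \{u_b=-1\}=K,
\end{gathered}
\end{equation}
where $K\subset\Omega$ is the compact set defined in \eqref{eq:K}. Such a $u_b$ exists because every closed set is the zero set of a smooth nonnegative function. We have $\bar y\equiv\bar t=-1$, so $M=\Omega$, and \eqref{eq:CQ} fails on $K$. Let
\[
\mathcal Y_\epsilon:=\{y_\Omega\in C^\infty(\overline\Omega)\mid\norm{y_\Omega}\le1/\epsilon\},
\]
and let $\mathcal Y_\epsilon^{\rm opt}$ be the set of those $y_\Omega\in\mathcal Y_\epsilon$ for which $\bar w$ is the unique global minimizer of \eqref{eq:P}. The following is our main result.

\begin{theorem}\label{thm:main}
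For the data \eqref{eq:data} there is $\epsilon_0>0$ with the following property. Let $0<\epsilon<\epsilon_0$ and $\Lambda>0$. Let $\V$ be a linear optimality system that every target in $\mathcal Y_\epsilon^{\rm opt}$ satisfies with a multiplier of norm at most $\Lambda$. Then there is $(y_\Omega,\lambda)\in\V$ with $y_\Omega\in\mathcal Y_\epsilon$ and $\norm\lambda\le2\Lambda$ such that
\[
\norm{\lambda^-}\le\Lambda\exp(-\epsilon^{-1/100})\qquad\text{and}\qquad\sigma(y_\Omega)\ge\epsilon .
\]
\end{theorem}

\begin{corollary}\label{cor:holder}
For the data \eqref{eq:data}, no linear optimality system has both of the following properties, whatever the constants $C,k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $\bar w$ is a global minimizer, then the target satisfies the system with $\norm\lambda\le C(1+\norm{y_\Omega})^k$.
\item $\sigma(y_\Omega)\le C(1+\norm{y_\Omega}+\norm\lambda)^k\norm{\lambda^-}^{1/k}$ for all $(y_\Omega,\lambda)\in\V$.
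\end{enumerate}
\end{corollary}
\begin{proof}
By (i), Theorem~\ref{thm:main} applies with $\Lambda=C(1+1/\epsilon)^k$. Then (ii) bounds $\epsilon$ by a fixed power of $1/\epsilon$ times $\exp(-\epsilon^{-1/100}/k)$, which is false for small $\epsilon$.
\end{proof}

For two classes of systems we can remove both the sign violation and the bound on the multipliers.

\begin{theorem}\label{thm:exact}
For the data \eqref{eq:data} there is $\epsilon_0>0$ such that the following hold whenever $0<\epsilon<\epsilon_0$ and $1\le N\le\exp(\epsilon^{-1/100})$.
\begin{enumerate}[label=(\alph*)]
\item For any measurable $A_1,\dots,A_N\subset\Omega$ there is $y_\Omega\in\mathcal Y_\epsilon$ for which $\bar w$ is C-stationary and $(\mathrm{OC}_{A_1}),\dots,(\mathrm{OC}_{A_N})$ hold, but $\sigma(y_\Omega)\ge\epsilon$.
\item Suppose that a linear optimality system with $L^2(X)=\R^N$ is satisfied by all targets in $\mathcal Y^{\rm opt}_\epsilon$. Then it is satisfied by some $y_\Omega\in\mathcal Y_\epsilon$ with $\sigma(y_\Omega)\ge\epsilon$.
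\end{enumerate}
\end{theorem}

Taking $A_1=\emptyset$ and $A_2=\Omega$ in (a) shows that the conditions of \cite[Thm.~2.2]{NhuSon} do not imply B-stationarity, even together with C-stationarity. For comparison we record what can be achieved. The necessity in part (a) below is \cite[Thm.~2.5]{NhuSon}.

\begin{proposition}\label{prop:upper}
For any data satisfying \textup{(A1)--(A3)} and any admissible $\bar w$, the following hold with $C$ independent of $y_\Omega$ and of $\epsilon\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item The strong stationarity system obeys $\sigma(y_\Omega)\le C\norm{\lambda^-}$ on $\V$. If \eqref{eq:CQ} holds and $\bar w$ is a local minimizer, it is satisfied with $\norm\lambda\le C(1+\norm{y_\Omega})$.
\item There is a linear optimality system, independent of $\epsilon$, that is satisfied exactly when $\sigma(y_\Omega)=0$. On its subspace $\V$ one has $\norm\lambda\le C(1+\norm{y_\Omega})$, and $\norm{\lambda^-}\le\exp(-C\epsilon^{-2})$ implies $\sigma(y_\Omega)\le\epsilon(1+\norm{y_\Omega})$.
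\item There is a family of at most $\exp(C\epsilon^{-2})$ sets $A$, independent of $y_\Omega$, whose conditions $(\mathrm{OC}_A)$ together imply $\sigma(y_\Omega)\le\epsilon(1+\norm{y_\Omega})$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:scope}
For the data \eqref{eq:data}, the number of conditions $(\mathrm{OC}_A)$ needed to exclude slope $\epsilon$ on $\mathcal Y_\epsilon$ thus lies between $\exp(\epsilon^{-1/100})$ and $\exp(C\epsilon^{-4})$. We have optimized neither exponent. The lower bounds use targets whose norms are only bounded by a power of $1/\epsilon$. Definition~\ref{def:system} does not cover nonconvex conditions such as M-stationarity. It also matters that the sign violation is an integral norm: in the supremum norm, the tautological multiplier $w\mapsto J'(\bar w;w)$ on the unit ball of $T$ has violation exactly $\sigma(y_\Omega)$.
\end{remark}

\section{Control-to-state operator on a perforated active set}\label{sec:encoding}

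In this section the data are \eqref{eq:data}, $n\ge n_0$ is an integer, and $n_0$ is sufficiently large. Constants do not depend on $n$ or $n_0$.

\subsection{The active set and the targets}

Put $d_0(t):=2t-|t|$, so that $d(-1+t)=-1+d_0(t)$. Equation \eqref{eq:lin} becomes
\begin{equation}\label{eq:lin0}
-\Delta\delta+d_0(\delta)=f\ \text{ in }\Omega,\qquad\partial_\nu\delta+\delta=h\ \text{ on }\Gamma,
\end{equation}
and $S(\bar w+w)=\bar y+\delta_w$ holds exactly. Expanding the squares in $J$ gives
\begin{equation}\label{eq:global}
J(\bar w+w)\ge J(\bar w)+J'(\bar w;w)+\tfrac12\norm w^2\qquad\text{for all }w\in U.
\end{equation}

\begin{lemma}\label{lem:target}
Let $0\le\zeta\in C_c^\infty(\Omega)$ vanish outside $K$, and let $y_\Omega:=-3-\Delta\zeta+2\zeta$. Then $\bar w$ is C-stationary, and
\[
J'(\bar w;w)=\int_\Omega\big((1-\zeta)|\delta_w|+\zeta|f|\big)\qquad\text{for all }w=(f,h)\in T.
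\]
\end{lemma}
\begin{proof}
C-stationarity holds with coefficient $2$, $p=1-\zeta$, and $(\zeta_\Omega,\zeta_\Gamma)=(\zeta,0)$. Testing \eqref{eq:lin0} with $1$ turns \eqref{eq:Jprime} into $J'(\bar w;w)=\int_\Omega(|\delta_w|-(y_\Omega+3)\delta_w)$. Testing it with $\zeta$ gives $\int_\Omega(y_\Omega+3)\delta_w=\int_\Omega\zeta(f+|\delta_w|)$. Finally, $f\le0$ on $K$.
\end{proof}

So the target penalizes $|\delta_w|$ where $\zeta<1$ and rewards it where $\zeta>1$. We arrange these regions in rescaled coordinates. Let
\[
\tau:=n^{-8},\qquad Q:=(-2n-\tfrac12,2n+\tfrac12)^2,\qquad \rho(x):=\dist\big(x,\Z^2\cup(\R^2\setminus Q)\big).
\]
Fix $x_*\in\Omega$ and set $\iota_n(x):=x_*+(1/n,0)+\tau x$. For $n\ge n_0$ the squares $\iota_n(\overline Q)$ are pairwise disjoint subsets of $\Omega$, and they shrink to $x_*$. Define
\begin{equation}\label{eq:K}
K:=\{x_*\}\cup\bigcup_{n\ge n_0}\iota_n\big(\{\rho\ge2\tau^2\}\big),
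\end{equation}
where $\rho$ and $\tau$ are taken with the respective $n$. Each piece of $K$ is a square with a small hole at every lattice point.

Let $\omega$ be the standard radial mollifier, with integral one and positive exactly on $D(0,1)$. Put $\omega_r:=r^{-2}\omega(\cdot/r)$ and $\chi:=\omega_{\tau^2}*\1_{\{\rho>3\tau^2\}}$. Then $\chi=0$ on $\{\rho\le2\tau^2\}$, $\chi=1$ on $\{\rho\ge4\tau^2\}$, and $|\nabla^j\chi|\le C\tau^{-2j}$ for $j\le2$. With $\cc:=(\frac12,\frac12)$, we call
\[
x_{ij}:=(i,j)+\cc/2,\qquad1\le i,j\le n,
\]
the \emph{sensors}. The \emph{nodes} are the points of $(\cc+\Z^2)\cap Q$ together with the diagonal sensors $x_{jj}$. We use the weight
\[
\psi:=\tau+\tau^2\sum_{k\in\Z^2\cap Q}\omega_{8\tau^2}(\cdot-k)+\sum_{x_0\text{ node}}\omega_\tau(\cdot-x_0).
\]
It satisfies $|\nabla^j\psi|\le C\tau^{-2-2j}$ for $j\le2$, and
\begin{equation}\label{eq:psi}
\psi\ge\tau\ \text{ in }Q,\qquad\psi\ge\tau^{-2}/C\ \text{ in }D(k,4\tau^2)\text{ for }k\in\Z^2\cap Q.
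\end{equation}
Finally, for functions $g,\delta$ on $Q$ and $s\in\R^n$, set
\[
[g]_{x_0}:=\int\omega_\tau(x-x_0)|g(x)|\,dx,\qquad
E(\delta,s):=\sum_{i,j=1}^n\big[\delta-(-1)^{i+j}(s_i-s_j)\big]_{x_{ij}}.
\]

\subsection{The values of the linearized states at the sensors}

We first show that a nearly harmonic function with small weighted norm has sensor values close to $(-1)^{i+j}(s_i-s_j)$ for some $s$.

\begin{lemma}\label{lem:rigid}
For every $\delta\in H^2(Q)$ there is $s\in\R^n$ with
\[
E(\delta,s)\le Cn^4R,\qquad\text{where }R:=\int_Q\big(\psi|\delta|+\tau^{-1}\chi|\Delta\delta|\big).
\]
\end{lemma}
\begin{proof}
Let $\varphi:=\omega_{1/8}$ and $\delta_*(x_0):=\int\varphi(x-x_0)\delta(x)\,dx$.

\emph{Step 1: Local estimates.} Let $x_0$ be a sensor or a node. Then $\chi=1$ on $D:=D(x_0,1/4)$. Write $\delta=\delta_1+\delta_2$ in $D$, where $\delta_2$ is the logarithmic potential of $\1_D\Delta\delta$ and $\delta_1$ is harmonic. By Fubini's theorem,
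\[
\norm{\delta_2}_{L^1(D)}+[\delta_2]_{x_0}\le C\log(1/\tau)\norm{\Delta\delta}_{L^1(D)}\le CR.
\]
The $\varphi$-average of $\delta_1$ about $x_0$ is $\delta_1(x_0)$. The interior gradient estimate and \eqref{eq:psi} give $[\delta_1-\delta_1(x_0)]_{x_0}\le C\tau\norm{\delta_1}_{L^1(D)}\le CR$. At a node we also have $[\delta]_{x_0}\le R$. Hence
\begin{equation}\label{eq:local}
[\delta-\delta_*(x_0)]_{x_0}\le CR\ \text{ at sensors and nodes},\qquad|\delta_*(x_0)|\le CR\ \text{ at nodes}.
\end{equation}

\emph{Step 2: A discrete wave equation.} Take $\Phi$ and $(\gamma_l)$ from Lemma~\ref{lem:quadrature}. For $k\in\{1,\dots,n-1\}^2$ put $\Phi_k:=\Phi(\cdot-k)$. Since $\chi\Phi_k\in C_c^\infty(Q)$,
\begin{equation}\label{eq:green}
\int_Q\chi\delta\,\Delta\Phi_k=\int_Q\chi\Phi_k\Delta\delta-\int_Q\delta\,(2\nabla\chi\cdot\nabla\Phi_k+\Phi_k\Delta\chi).
\end{equation}
The last bracket is supported within distance $4\tau^2$ of $\Z^2\cup\partial Q$. Near $\Z^2$ we have $|\Phi_k|\le C\tau^2$, because $\Phi$ vanishes on $\Z^2$, so the bracket is $O(\tau^{-2})$. Near $\partial Q$ we have $|x-k|\ge n$. Rapid decay gives $|\Phi_k|+|\nabla\Phi_k|\le Cn^{-40}=C\tau^5$ there, so the bracket is $O(\tau)$. By \eqref{eq:psi}, the right side of \eqref{eq:green} is at most $CR$ in modulus.

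Now insert \eqref{eq:quadrature} on the left side, and consider the bumps centered on $\cc+\Z^2$. Those centered in $Q$ contribute at most $CR$, by \eqref{eq:local} and $\sum|\gamma_l|<\infty$. Those centered on $\partial Q$ have disjoint supports and coefficients $O(\tau)$, so they too contribute at most $CR$. The others vanish on $Q$. The four remaining bumps are centered at sensors. For $q_{ij}:=(-1)^{i+j}\delta_*(x_{ij})$ we obtain
\[
|q_{ij}-q_{i+1,j}-q_{i,j+1}+q_{i+1,j+1}|\le CR,\qquad1\le i,j<n.
\]

\emph{Step 3: Summation.} Summing over the index rectangle with corners $(i,1)$, $(i,j)$, $(j,1)$, $(j,j)$ gives $|q_{ij}-q_{i1}+q_{j1}-q_{jj}|\le Cn^2R$. Since $x_{jj}$ is a node, $|q_{jj}|\le CR$. With $s_i:=q_{i1}$ we get $|q_{ij}-(s_i-s_j)|\le Cn^2R$. Combine this with \eqref{eq:local} and sum over $i,j$.
\end{proof}

Conversely, every such pattern can be produced at small cost.

\begin{lemma}\label{lem:waves}
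For every $s\in[0,1]^n$ there is a compactly supported $\delta\in H^2(Q)$ such that $g:=-\Delta\delta+\tau^2d_0(\delta)$ vanishes on $\{\rho\ge2\tau^2\}$, $\norm g\le\tau^{-5}$, and
\begin{equation}\label{eq:cost}
\tau^{-3}\int_Q(1-\chi)|\delta|+n^5\int_Q\psi|\delta|+E(\delta,s)\le\frac18 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: A harmonic model.} The potential of a column of alternating charges,
\[
W(x):=\log\Big|\coth\frac{\pi(x_1+\mathrm ix_2)}2\Big|=\artanh\frac{\cos\pi x_2}{\cosh\pi x_1},
\]
is harmonic outside $\{0\}\times\Z$. It vanishes when $x_2\in\frac12+\Z$, changes sign under $x_2\mapsto x_2+1$, and obeys $|W(x)|\le Ce^{-\pi|x_1|}\log(2/\dist(x,\Z^2))$.

Put $W_k:=W(k+\frac14,\frac14)$. From $\cosh(\pi/4)<1.33$ we get $W_0>\frac12$. For $k\ne0$ we have $0<W_k\le2e^{-\pi|k+1/4|}$, so
\[
\sum_{k\ne0}W_k\le\frac{2e^{-3\pi/4}}{1-e^{-\pi/2}}<\frac14 .
\]
By diagonal dominance, the system $\sum_{k=1}^nW_{i-k}\theta_k=(-1)^is_i$, $1\le i\le n$, has a solution with $|\theta_k|\le4$. Define
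\[
V(x):=\sum_{k=1}^n\theta_k\big(W(x_1-k,x_2)-W(x_2-k,x_1)\big).
\]
Then $V(x_{ij})=(-1)^{i+j}(s_i-s_j)$, and $V=0$ at all nodes. The function $V$ is harmonic outside $\Z^2$, with $|V|\le C\log(2/\dist(\cdot,\Z^2))$. Hence $|\nabla V|\le C$ at distance at least $\frac14$ from $\Z^2$. On each side of $\partial Q$, one of the two sums in $V$ vanishes and the other is $O(e^{-\pi n})$.

\emph{Step 2: Correction.} The function $\tilde V:=\omega_{\tau^2}*V$ equals $V$ at distance greater than $\tau^2$ from $\Z^2$, and $|\nabla^j\tilde V|\le C\tau^{-2j}\log n$ for $j\le2$. The inverse Dirichlet Laplacian has norm at most $Cn^2$ on $L^\infty(Q)$, and $d_0$ is $3$-Lipschitz. The contraction principle therefore gives $r\in H_0^1(Q)\cap H^2_{\rm loc}(Q)$ with
\[
-\Delta r+\tau^2d_0(\tilde V+r)=0,\qquad\norm r_{L^\infty(Q)}\le Cn^2\tau^2\log n\le n^3\tau^2 .
\]
Testing with $r$ shows $\norm{\nabla r}\le1$. Choose $\tilde\chi\in C_c^\infty(Q;[0,1])$ equal to one at distance at least $\tau^2$ from $\partial Q$, with $|\nabla^j\tilde\chi|\le C\tau^{-2j}$ for $j\le 2$. Set $\delta:=\tilde\chi(\tilde V+r)$. Then $g=0$ on $\{\rho\ge2\tau^2\}$, and $\norm g\le Cn\tau^{-4}\log n\le\tau^{-5}$.

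\emph{Step 3: The cost.} We have $|\delta|\le C\log n$ in $Q$, and $|\delta|\le Cn^3\tau^2$ within distance $4\tau^2$ of $\partial Q$. Also $|\delta-V(x_0)|\le C\tau$ on $D(x_0,\tau)$ for every sensor or node $x_0$. The set $Q\cap\{\chi<1\}$ is covered by discs of total area $Cn^2\tau^4$ and by this boundary strip, which has area at most $Cn\tau^2$. Thus
\[
\int_Q(1-\chi)|\delta|\le Cn^4\tau^4,\qquad\int_Q\psi|\delta|\le Cn^2\tau\log n,\qquad E(\delta,s)\le Cn^2\tau .
\]
The left side of \eqref{eq:cost} is therefore at most $C(\log n)/n$.
\end{proof}

\subsection{Encoding of the cut cone}

For an $n\times n$ matrix $B$ put
\[
F_B(s):=\sum_{i,j=1}^nB_{ij}|s_i-s_j|,\qquad s\in\R^n .
\]
The matrices with $F_B\ge0$ are the valid inequalities of the cut cone; see \cite{DezaLaurent}.

\begin{proposition}\label{prop:encode}
There is an affine map $B\mapsto y_B$ from $[-1,1]^{n\times n}$ to $C^\infty(\overline\Omega)$, with $\norm{y_B}\le n^{48}$, such that for the target $y_B$ the control $\bar w$ is C-stationary and the following hold.
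\begin{enumerate}[label=(\alph*)]
\item For every $w\in T$ there is $s\in\R^n$ with $J'(\bar w;w)\ge\tau^5\big(F_B(s)+E(\delta_w\circ\iota_n,s)\big)$.
\item If $F_B\ge0$ on $\R^n$, then $\bar w$ is the unique global minimizer of \eqref{eq:P}.
\item If $F_B(s)\le-\frac14$ for some $s\in[0,1]^n$, then $\sigma(y_B)\ge n^{-96}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\psi_B:=n^5\psi+\sum_{i,j}B_{ij}\,\omega_\tau(\cdot-x_{ij})$. Then $\tau^3|\psi_B|\le Cn^5\tau\le\frac12$. Define $\zeta$ by $\zeta\circ\iota_n:=\chi(1-\tau^3\psi_B)$, and put $y_B:=-3-\Delta\zeta+2\zeta$. This is affine in $B$, and Lemma~\ref{lem:target} applies. The second derivatives of $\zeta\circ\iota_n$ are $O(\tau^{-4})$, so $\norm{y_B}\le Cn\tau^{-5}\le n^{48}$.

For $w=(f,h)\in T$ write $\delta:=\delta_w\circ\iota_n$ and $\tilde f:=f\circ\iota_n$ on $Q$. Then
\begin{equation}\label{eq:scaled}
J'(\bar w;w)=\int_{\Omega\setminus\iota_n(Q)}|\delta_w|+\tau^2\int_Q\Big((1-\chi+\tau^3\chi\psi_B)|\delta|+\chi(1-\tau^3\psi_B)|\tilde f|\Big).
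\end{equation}
Moreover, for every $s\in\R^n$,
\begin{equation}\label{eq:readout}
\Big|\sum_{i,j}B_{ij}[\delta]_{x_{ij}}-F_B(s)\Big|\le E(\delta,s).
\end{equation}

\emph{Ad (a).} Interior regularity gives $\delta\in H^2(Q)$, and $|\Delta\delta|\le\tau^2(3|\delta|+|\tilde f|)$. Take $s$ and $R$ from Lemma~\ref{lem:rigid}. By \eqref{eq:psi}, $R\le4\int_Q\psi|\delta|+\tau\int_Q\chi|\tilde f|$. Since $1-\chi+\tau^3\chi\psi_B\ge\tau^3\psi_B$, relations \eqref{eq:scaled} and \eqref{eq:readout} yield
\begin{align*}
\tau^{-5}J'(\bar w;w)&\ge F_B(s)-E(\delta,s)+n^5\int_Q\psi|\delta|+\frac1{2\tau^3}\int_Q\chi|\tilde f|\\
&\ge F_B(s)-E(\delta,s)+\tfrac14n^5R .
\end{align*}
By Lemma~\ref{lem:rigid}, $\frac14n^5R\ge2E(\delta,s)$ for large $n$.

\emph{Ad (b).} Combine (a) with \eqref{eq:global}.

\emph{Ad (c).} Take $\delta$ and $g$ from Lemma~\ref{lem:waves}, extended by zero. Let $f:=\tau^{-2}g\circ\iota_n^{-1}$ and $w:=(f,0)$. Then $f=0$ on $K$, so $w\in T$. Also $\norm w\le\tau^{-6}$, and $\delta_w=\delta\circ\iota_n^{-1}$ by uniqueness in \eqref{eq:lin0}. Since $\chi=1$ near the sensors, \eqref{eq:scaled}, \eqref{eq:readout}, and \eqref{eq:cost} give
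\[
J'(\bar w;w)\le\tau^5\big(F_B(s)+\tfrac18\big)\le-\tau^5/8 .
\]
Hence $\sigma(y_B)\ge\tau^{11}/8\ge\tau^{12}=n^{-96}$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Auxiliary results}

The first lemma holds for all data satisfying (A1)--(A3). Its proof adapts the convex penalty argument of \cite{NhuSon} from $A\in\{\emptyset,M\}$ to arbitrary $A$; compare the $A_\beta$-stationarity systems of \cite{HarderWachsmuth}. For $w=(f,h)$, let $G_Aw$ denote the solution $z$ of $-\Delta z+a_Az=f$, $\partial_\nu z+bz=h$.

\begin{lemma}\label{lem:mult}
Let $A\subset M$ be measurable.
\begin{enumerate}[label=(\alph*)]
\item If $(\mathrm{OC}_A)$ holds, then $J'(\bar w;w)\ge0$ for all $w\in T$ with $\eta_A\delta_w\ge0$.
\item If there is $c\ge0$ with $J'(\bar w;w)+c\norm{(\eta_A\delta_w)^-}\ge0$ for all $w\in T$, then $(\mathrm{OC}_A)$ holds.
\end{enumerate}
\end{lemma}
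\begin{proof}
Put $L_A(w):=\ell(G_Aw)+\kappa_\Omega(\bar u,f)+\kappa_\Gamma(\bar v,h)_\Gamma$. Testing the adjoint equation in \eqref{eq:OC} with $G_Aw$ gives $(p,f)+(p,h)_\Gamma=\ell(G_Aw)-(\mu,\eta_AG_Aw)$. So $(\mathrm{OC}_A)$ holds if and only if there is $0\le\mu\in L^2(M)$ with
\begin{equation}\label{eq:dual}
L_A(w)\ge(\mu,\eta_AG_Aw)\qquad\text{for all }w\in T.
\end{equation}
If $\eta_A\delta_w\ge0$, then $\delta_w=G_Aw$ and $J'(\bar w;w)=L_A(w)$. This proves (a).

For (b), let $z:=G_Aw$. We have
\[
|\bar a_+z^+-\bar a_-z^--a_Az|=|d_1'(\bar t)-d_2'(\bar t)|\,(\eta_Az)^-.
\]
Thus $z$ solves \eqref{eq:lin} up to a residual of this size, and monotonicity gives $\norm{\delta_w-z}_{H^1(\Omega)}\le C\norm{(\eta_Az)^-}$. For some $c'\ge0$, the continuous convex function $L_A(w)+c'\norm{(\eta_AG_Aw)^-}$ is therefore minimal on $T$ at $w=0$. Every subgradient of $g\mapsto\norm{g^-}$ at zero is nonpositive. The sum and chain rules of convex analysis now give \eqref{eq:dual}.
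\end{proof}

\begin{remark}
For the data \eqref{eq:data}, every $G_A$ is a Bouligand generalized derivative of $S$ at $\bar w$ in the sense of \cite{CCMW,NhuSon}. Indeed, take nonzero polynomials $P_k\to\eta_A$ a.e., and take $t_k>0$ so small that the controls with states $-1+t_kP_k$ converge to $\bar w$. These are G\^ateaux points by \cite[Prop.~3.2]{NhuSon}. Since $d'(-1+t_kP_k)\to a_A$ boundedly a.e., the derivatives converge strongly to $G_A$.
\end{remark}

Next, let $\mathcal X$ be the set of $m$-element subsets of $\{1,\dots,4m-1\}$. Give it the uniform probability measure, with norms $\norm\cdot_q$ and scalar product $\langle\cdot,\cdot\rangle$. For $j=0,1$, let $(\mathsf P_j\phi)(\sbb)$ be the mean of $\phi(\sa)$ over all $\sa\in\mathcal X$ with $|\sa\cap\sbb|=j$. We use two known facts.
\begin{itemize}
\item \emph{The corruption lemma} (\cite{Razborov}, in the form of \cite[Lem.~4]{BFPS} with parameter $\frac12$). There is $\beta_0>0$ such that, for all large $m$ and all $\phi,g\ge0$,
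\begin{equation}\label{eq:razborov}
\langle g,\tfrac12\mathsf P_0\phi-\mathsf P_1\phi\rangle\le e^{-\beta_0m}\norm\phi_\infty\norm g_\infty .
\end{equation}
\item \emph{The spectrum of the Kneser graph} \cite{Lovasz}. The symmetric operator $\mathsf P_0$ has the eigenvalues $(-1)^j\binom{3m-1-j}{m-j}/\binom{3m-1}m$ for $0\le j\le m$, with multiplicities $\binom{4m-1}j-\binom{4m-1}{j-1}$.
\end{itemize}
The operator
\[
\mathsf L:=\tfrac32\mathsf P_1-\tfrac12\mathsf P_0
\]
forms affine combinations with total negative weight $\frac12$. Nevertheless it almost preserves nonnegativity.

\begin{lemma}\label{lem:L2}
There is $\beta>0$ such that $\norm{(\mathsf L\phi)^-}_2\le e^{-\beta m}\norm\phi_2$ for all large $m$ and all $\phi:\mathcal X\to[0,\infty)$.
\end{lemma}
\begin{proof}
Assume $\norm\phi_2=1$. Put $\Theta:=e^{\beta_0m/4}$, $\phi_1:=\phi\1_{\{\phi\le\Theta\}}$, and $\phi_2:=\phi-\phi_1$. Then
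\[
(\mathsf L\phi)^-\le g_1+\mathsf P_0\phi_2,\qquad\text{where }g_1:=(\tfrac12\mathsf P_0\phi_1-\mathsf P_1\phi_1)^+ .
\]
By \eqref{eq:razborov} with $g=\1_{\{g_1>0\}}$, we have $\norm{g_1}_1\le\Theta^{-3}$. Since $g_1\le\Theta$, it follows that $\norm{g_1}_2\le\Theta^{-1}$.

For $\phi_2$ we use the standard spectral argument for small-set expansion. Note that $\norm{\phi_2}_1\le\Theta^{-1}$. Let $\Pi$ be the spectral projection of $\mathsf P_0$ onto the eigenvalues with $j\le k$; it has rank $\binom{4m-1}k$. Its kernel with respect to the uniform measure is positive semidefinite and invariant under permutations of the ground set. So the kernel equals the rank on the diagonal and is bounded by the rank everywhere. The $j$th eigenvalue has modulus $\prod_{i=0}^{j-1}\frac{m-i}{3m-1-i}\le2^{-j}$. Therefore
\[
\norm{\mathsf P_0\phi_2}_2^2\le\langle\phi_2,\Pi\phi_2\rangle+4^{-k}\le\binom{4m-1}k\Theta^{-2}+4^{-k}.
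\]
Take $k=\lfloor\beta_1m\rfloor$, with a constant $\beta_1>0$ so small that $\binom{4m-1}k\le\Theta$ for large $m$. All terms are then exponentially small in $m$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:exact} and of Proposition \ref{prop:upper}}

In the proofs of the two theorems, $\epsilon$ is small and
\[
n:=\lfloor\epsilon^{-1/96}\rfloor,\qquad m:=\lfloor n/5\rfloor .
\]
The targets of Proposition~\ref{prop:encode} then lie in $\mathcal Y_\epsilon$, and
\begin{equation}\label{eq:sizes}
n^{-96}\ge\epsilon,\qquad\epsilon^{-1/100}\le(n+1)^{0.96}=o(m).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\sa,\sbb\in\mathcal X$ define vectors in $\R^n$ and a matrix by
\[
\xi^\sa:=\1_\sa-\1_{\{4m,\dots,5m-1\}},\qquad s^\sbb:=\1_{\sbb\cup\{4m\}},\qquad B(\sa)_{ij}:=-\tfrac12\xi_i^\sa\xi_j^\sa .
\]
These matrices are negative type inequalities \cite{DezaLaurent}, which we use as in \cite{FMPTW,BFPS}. We have $\sum_i\xi^\sa_i=0$ and $|s_i-s_j|=\int_\R(\1_{\{s_i>t\}}-\1_{\{s_j>t\}})^2dt$. Hence
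\begin{equation}\label{eq:slack}
F_{B(\sa)}(s)=\int_\R\Big(\sum_{i:\,s_i>t}\xi_i^\sa\Big)^2dt\ge0,\qquad F_{B(\sa)}(s^\sbb)=(|\sa\cap\sbb|-1)^2 .
\end{equation}
By Proposition~\ref{prop:encode}(b), $y_{B(\sa)}\in\mathcal Y^{\rm opt}_\epsilon$. Choose $\lambda(\sa)\ge0$ with $(y_{B(\sa)},\lambda(\sa))\in\V$ and $\norm{\lambda(\sa)}\le\Lambda$.

Apply $\mathsf L$ in the variable $\sa$, and put $B'(\sbb):=(\mathsf LB)(\sbb)$ and $\lambda'(\sbb):=(\mathsf L\lambda)(\sbb)$. The coefficients of $\mathsf L$ sum to $1$, and their moduli sum to $2$. Thus, for every $\sbb$,
\[
B'(\sbb)\in[-1,1]^{n\times n},\qquad(y_{B'(\sbb)},\lambda'(\sbb))\in\V,\qquad\norm{\lambda'(\sbb)}\le2\Lambda .
\]
By \eqref{eq:slack}, $F_{B'(\sbb)}(s^\sbb)=\frac32\cdot0-\frac12\cdot1=-\frac12$. So $\sigma(y_{B'(\sbb)})\ge\epsilon$ by Proposition~\ref{prop:encode}(c).

Finally, apply Lemma~\ref{lem:L2} to $\sa\mapsto\lambda(\sa)(x)$ for almost every $x\in X$, square, and integrate over $X$. This gives
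\[
\frac1{|\mathcal X|}\sum_{\sbb}\norm{\lambda'(\sbb)^-}^2\le\frac{e^{-2\beta m}}{|\mathcal X|}\sum_\sa\norm{\lambda(\sa)}^2\le e^{-2\beta m}\Lambda^2 .
\]
Hence some $\sbb$ satisfies
\begin{equation}\label{eq:violation}
\norm{\lambda'(\sbb)^-}\le e^{-\beta m}\Lambda,
\end{equation}
and \eqref{eq:sizes} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{Ad (a).} For each $A\in\{A_1,\dots,A_N\}$ choose signs $\pi^A_{ij}\in\{\pm1\}$ such that the set where $(-1)^{i+j}\eta_A\circ\iota_n=\pi^A_{ij}$ has mass at least $\frac12$ for the density $\omega_\tau(\cdot-x_{ij})$. Since $t\mapsto t^-$ is $1$-Lipschitz, all $w\in U$ and $s\in\R^n$ satisfy
\begin{equation}\label{eq:mismatch}
\sum_{i,j}\big[(\eta_A\delta_w)^-\circ\iota_n\big]_{x_{ij}}+E(\delta_w\circ\iota_n,s)\ge H_A(s):=\frac12\sum_{i,j}\big(\pi^A_{ij}(s_i-s_j)\big)^- .
\end{equation}

Say that $A$ \emph{matches} $I\subset\{1,\dots,n\}$ if $\pi_{ij}^A=1$ and $\pi_{ji}^A=-1$ for all $i\in I$, $j\notin I$. Two sets $I,I'$ matched by $A$ are nested, because $i\in I\setminus I'$ and $j\in I'\setminus I$ would give $\pi^A_{ij}$ both signs. So $A$ matches at most $n+1$ sets. By \eqref{eq:sizes}, $2(n+1)N<2^n$. Hence there is $I$ such that no $A_k$ matches $I$ or its complement. The empty set is always matched, so we can pick $i_0\in I$ and $j_0\notin I$.

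Let $B_{ij}:=1$ if $i,j$ are both in $I$ or both outside $I$. Let $B_{i_0j_0}:=-\frac12$, and let all other entries vanish. Then $F_B(\1_I)=-\frac12$. For the target $y_B$, Proposition~\ref{prop:encode} shows that $\bar w$ is C-stationary and that $\sigma(y_B)\ge\epsilon$.

We claim that $F_B+H_A\ge0$ on $\R^n$ for each $A=A_k$. Suppose that $s_{i_0}\ge s_{j_0}$. Since $A$ does not match $I$, there are $i\in I$ and $j\notin I$ with $\pi^A_{ij}=-1$ or $\pi^A_{ji}=1$. Put $t:=|s_i-s_{i_0}|+|s_j-s_{j_0}|$. Then
\[
H_A(s)\ge\tfrac12(s_i-s_j)\ge\tfrac12|s_{i_0}-s_{j_0}|-\tfrac12t,\qquad F_B(s)\ge t-\tfrac12|s_{i_0}-s_{j_0}|,
\]
and the sum is nonnegative. If $s_{i_0}<s_{j_0}$, argue in the same way with the complement of $I$.

The claim, Proposition~\ref{prop:encode}(a), and \eqref{eq:mismatch} give
\[
J'(\bar w;w)+\tau^5\sum_{i,j}\big[(\eta_A\delta_w)^-\circ\iota_n\big]_{x_{ij}}\ge0\qquad\text{for all }w\in T.
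\]
The sum is bounded by $\norm{(\eta_A\delta_w)^-}$ times a constant depending on $n$. Lemma~\ref{lem:mult}(b) now yields $(\mathrm{OC}_A)$.

\emph{Ad (b).} Choose multipliers $\lambda(\sa)\in\R^N$ for the targets $y_{B(\sa)}$ of the preceding proof. Multiplying coordinates by positive factors does not change which targets satisfy the system. We may thus assume $\max_\sa\lambda(\sa)_k\in\{0,1\}$ for each $k$; let $\sa_k$ attain the maximum. Take $\sbb$ as in \eqref{eq:violation}, with $\Lambda=\sqrt N$. With $t:=1/(8n^2)$, put
\[
(B'',\lambda''):=(1-t)\big(B'(\sbb),\lambda'(\sbb)\big)+\frac tN\sum_{k=1}^N\big(B(\sa_k),\lambda(\sa_k)\big).
\]
Then $(y_{B''},\lambda'')\in\V$. If the $k$th maximum is $0$, then $\lambda''_k=0$. Otherwise $\lambda_k''\ge t/N-\sqrt Ne^{-\beta m}\ge0$ by \eqref{eq:sizes}. So $y_{B''}$ satisfies the system. On the other hand, $F_{B''}(s^\sbb)\le-\frac12(1-t)+tn^2\le-\frac14$, which gives $\sigma(y_{B''})\ge\epsilon$.
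\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
\emph{Ad (a).} Here $\lambda=(\mu_-,\mu_+,\zeta_\Omega,\zeta_\Gamma)$, and $\V$ is given by \eqref{eq:OC} for $(A,\mu)=(\emptyset,\mu_-)$ and $(M,\mu_+)$ with a common $p$. Test the first adjoint equation with $-\delta_w^-$, the second with $\delta_w^+$, and \eqref{eq:lin} with $p$. The result is
\[
J'(\bar w;w)=(\mu_-,\delta_w^-)+(\mu_+,\delta_w^+)-(\zeta_\Omega,f)-(\zeta_\Gamma,h)_\Gamma ,
\]
which is at least $-C\norm{\lambda^-}\norm w$ for $w\in T$. At a local minimizer satisfying \eqref{eq:CQ}, \cite[Thm.~2.5]{NhuSon} provides C-stationarity with a coefficient $\tilde a$ and an adjoint state $p$ such that $(\bar a_--\bar a_+)p\ge0$. Take $\mu_-:=(\bar a_--\tilde a)p$ and $\mu_+:=(\tilde a-\bar a_+)p$. The bound on $\lambda$ follows from $\norm p_{H^1(\Omega)}\le C(1+\norm{y_\Omega})$.

\emph{Ad (b) and (c).} Write $J'(\bar w;w)=j(w)-(y_\Omega,\delta_w)$, where $j$ does not depend on the target. The pairs $(j(w),\delta_w)$ with $w\in T$ and $\norm w\le1$ form a bounded subset of $\R\times H^1(\Omega)$. In two dimensions, a bounded subset of $H^1(\Omega)$ can be covered by $\exp(Ck^2)$ balls of radius $1/k$ in $L^2(\Omega)$; this follows from \cite{BirmanSolomjak} after extension to a square. So for each $k\ge1$ there are $N_k\le\exp(Ck^2)$ directions $w_{k,i}$ in the unit ball of $T$ such that, for all targets,
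\begin{equation}\label{eq:net}
\sigma(y_\Omega)\le\frac{1+\norm{y_\Omega}}k+\max_i J'(\bar w;w_{k,i})^- .
\end{equation}
For (c), take $k=\lceil1/\epsilon\rceil$ and the sets $M\cap\{\delta_{w_{k,i}}>0\}$, and apply Lemma~\ref{lem:mult}(a).

For (b), let $X$ be the set of all pairs $(k,i)$, with masses $2^{-k}/N_k$. Let $\V$ be the graph of the affine map defined by $\lambda(k,i):=J'(\bar w;w_{k,i})$. Then $\norm\lambda\le C(1+\norm{y_\Omega})$. By \eqref{eq:net}, $\lambda\ge0$ holds exactly when $\sigma(y_\Omega)=0$. The maximum in \eqref{eq:net} is at most $(2^kN_k)^{1/2}\norm{\lambda^-}$, and the choice $k=\lceil2/\epsilon\rceil$ gives the last assertion.
\end{proof}

\section{Conclusions}

Under the constraint qualification, B-stationarity for \eqref{eq:P} is described by one adjoint state with a Lipschitz error bound. Without it, we have exhibited a problem for which no finite family of the conditions $(\mathrm{OC}_A)$ is sufficient. For this problem, no necessary linear system with polynomially bounded $L^2$ multipliers has a H\"older error bound, although a logarithmic one is always attainable. The best exponent in Theorems~\ref{thm:main} and~\ref{thm:exact} remains open. We also do not know whether such bounds hold for targets in a fixed ball of $L^2(\Omega)$, or for an active set with smooth boundary.

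\appendix
\section{A quadrature identity on the square lattice}

\begin{lemma}\label{lem:quadrature}
Let $\varphi=\omega_{1/8}$ and $\cc=(\frac12,\frac12)$. There are a real Schwartz function $\Phi$ on $\R^2$ that vanishes on $\Z^2$ and a rapidly decreasing real sequence $(\gamma_l)_{l\in\Z^2}$ such that
\begin{equation}\label{eq:quadrature}
-\Delta\Phi=\sum_{l\in\{0,1\}^2}\varphi(\cdot-\cc/2-l)-\sum_{l\in\Z^2}\gamma_l\,\varphi(\cdot-\cc-l).
\end{equation}
\end{lemma}
\begin{proof}
Write $\hat\varphi(\xi)=\int e^{-\mathrm i\xi\cdot x}\varphi(x)\,dx$, $\mathcal L:=2\pi\Z^2$, and $P(\xi):=(1+e^{-\mathrm i\xi_1})(1+e^{-\mathrm i\xi_2})$. For $\xi\notin\mathcal L$ let
\[
g(\xi,x):=\sum_{l\in\mathcal L}\frac{\hat\varphi(\xi+l)}{|\xi+l|^2}\,e^{-\mathrm i(\xi+l)\cdot x}.
\]
This function is smooth and $\mathcal L$-periodic in $\xi$.

\emph{Step 1: $g(\cdot,\cc)=Pq$ with $q$ smooth and positive on $\R^2\setminus\mathcal L$.} By Poisson summation,
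\[
H_t(\xi,x):=\sum_{l\in\mathcal L}e^{-t|\xi+l|^2-\mathrm i(\xi+l)\cdot x}=\frac1{4\pi t}\sum_{k\in\Z^2}e^{-\mathrm i\xi\cdot k-|x-k|^2/(4t)} .
\]
Fix $\xi\notin\mathcal L$. Locally uniformly in $x\notin\Z^2$, the function $H_t$ and its $x$-derivatives decay exponentially as $t\to\infty$ and tend to zero as $t\to0$. Since $\Delta_xH_t=\partial_tH_t$, the integral $\int_0^\infty H_t\,dt$ is harmonic outside $\Z^2$. Its value at $\cc$ equals its $\varphi$-average about $\cc$. Computing this average from the first series gives
\begin{equation}\label{eq:heat}
g(\xi,\cc)=\int_0^\infty H_t(\xi,\cc)\,dt .
\end{equation}
For $0<r<1$ and $|z|=1$, Jacobi's triple product identity reads
\[
\sum_{k\in\Z}r^{k^2-k}z^k=(1+z)\prod_{j\ge1}(1-r^{2j})\,|1+r^{2j}z|^2 .
\]
Apply it in each coordinate of the second series, with $r=e^{-1/(4t)}$. We obtain $H_t(\xi,\cc)=P(\xi)q_t(\xi)$ with $q_t>0$, and $q_t\ge c_0>0$ uniformly in $\xi$ and $t\in[1,2]$. By \eqref{eq:heat}, $g(\cdot,\cc)$ vanishes on the lines $\xi_j\in\pi+2\pi\Z$, where the factors of $P$ have simple zeros. Hadamard's lemma, applied in each variable, shows that $q:=g(\cdot,\cc)/P$ extends smoothly across these lines. We have $q=\int_0^\infty q_t\,dt\ge c_0$ off the lines, and hence $q\ge c_0$ on them too.

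\emph{Step 2: Construction of $\Phi$.} Put $\gamma:=g(\cdot,\cc/2)/q$, which is periodic and smooth outside $\mathcal L$. Near $\xi=0$, the function $|\xi|^2g(\xi,x)$ extends smoothly with value $1$ at the origin. So $\gamma=Pg(\cdot,\cc/2)/g(\cdot,\cc)$ is smooth there as well. Hence $\gamma(\xi)=\sum_{l\in\Z^2}\gamma_le^{-\mathrm i\xi\cdot l}$ with rapidly decreasing coefficients. For $\xi\ne0$ define
\[
\hat\Phi(\xi):=\frac{\hat\varphi(\xi)}{|\xi|^2}\Big(P(\xi)e^{-\mathrm i\xi\cdot\cc/2}-\gamma(\xi)e^{-\mathrm i\xi\cdot\cc}\Big).
\]
Away from the origin this function is smooth, and all its derivatives decay rapidly. For $\xi\notin\mathcal L$,
\[
\sum_{l\in\mathcal L}\hat\Phi(\xi+l)=P(\xi)g(\xi,\cc/2)-\gamma(\xi)g(\xi,\cc)=0 .
\]
Thus $\hat\Phi=-\sum_{l\ne0}\hat\Phi(\cdot+l)$ near the origin, and $\hat\Phi$ extends to a Schwartz function. Its inverse transform $\Phi$ satisfies \eqref{eq:quadrature}. Since the periodization of $\hat\Phi$ is zero, Poisson summation gives $\Phi=0$ on $\Z^2$. Taking real parts finishes the proof.
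\end{proof}

\end{document}
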